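# A short proof of the convergence rate of biased cross-validation for unconstrained bandwidth matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Duong and Hazelton (2005) gave $n^{-\min(d,4)/(2d+8)}$ as the relative rate of convergence of the biased cross-validation selector of a full bandwidth matrix, with the Gaussian kernel. This paper gives a short proof in which convexity and one moment bound for a scalar U-statistic replace their matrix calculus. As in their theorem, the density has bounded, continuous, square integrable second derivatives, and the bandwidth matrix is confined to the range $\mathbf H\to0$, $n|\mathbf H|^{1/2}\to\infty$. We also use a smoothness condition that their statement omits, which holds if the third derivatives are square integrable. For an interior minimizer this condition is shown to be necessary for the rate.

*AMS subject classifications:* 62G07; 62G20

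*Keywords:* Bandwidth matrix; Biased cross-validation; Convexity; Gaussian kernel; U-statistic

## 1. Introduction

A full bandwidth matrix lets a kernel density estimator smooth along directions other than the coordinate axes, but it complicates the analysis of data-driven selectors. Biased cross-validation (BCV) is a case in point, because the matrix being selected also appears inside the estimates of the unknown density functionals.

BCV is due to Scott and Terrell [12], and was extended to constrained bandwidth matrices by Sain et al. [11]. Duong and Hazelton [6] treated full matrices. Their main result [6, Theorem 2] is the relative rate $n^{-\min(d,4)/(2d+8)}$ for the Gaussian kernel. They linearize the equation defining the selector, and then compute the covariance matrix of the gradient of the criterion over several pages of Kronecker products. Chacón and Duong [2] use the same linearization for other selectors; see [3] for an overview. Kabgani and Lotfian [9] have recently studied plug-in selection under weak smoothness, leaving full matrices aside.

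The purpose of this paper is to prove the BCV rate without that computation. The random part of the criterion is a U-statistic whose kernel is even, has integral zero and has Gaussian tails. *Differentiation with respect to the bandwidth matrix preserves these three properties.* One moment bound therefore controls the criterion and its derivatives, and no derivative of the kernel has to be calculated. Convexity turns this bound into the rate.

The statement in [6] needs two qualifications, and we show that it is false without either. First, its assumption that $\mathbf H\to0$ and $n|\mathbf H|^{1/2}\to\infty$ must be read as a restriction on the minimization. Second, it assumes only two derivatives of the density, although its proof uses four. We work under a condition, (S) below, that is both necessary and sufficient for an interior minimizer to attain the rate.

The individual devices are known. Bounding the displacement of a minimizer by quadratic growth is standard in optimization [1]. Combining high moments with a grid of bandwidths goes back to Stone [13] and Marron and Härdle [10]. Characteristic functions were used for bandwidth selection by Chiu [4], and scalar forms of matrix criteria appear in [2,3]. Bounding the supremum of a random field by a Sobolev inequality is also a familiar step.

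Section 2 fixes notation and proves the convexity result, Lemma 1. Section 3 illustrates it on plug-in selectors, and is not needed later. Section 4 proves the main result, Theorem 2, by way of Lemmas 2 and 3, and then gives the converse. Section 5 compares the argument with the original.

## 2. Bandwidth matrix selection

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$ and characteristic function $\chi$. As in [6] we assume throughout:

**(A1)** All entries of the Hessian $D^2f$ are bounded, continuous and square integrable.

Bandwidth matrices are symmetric and positive-definite. We write $|\mathbf H|$ for the determinant, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $g_{\mathbf H}(x)=|\mathbf H|^{-1/2}g(\mathbf H^{-1/2}x)$. Gradients in a matrix argument are taken in the space of symmetric matrices, which has dimension $d^*=d(d+1)/2$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the bandwidth. Put

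$$
h=n^{-1/(d+4)},\qquad v(\mathbf H)=n^{-1}|\mathbf H|^{-1/2},\qquad d\nu(t)=\tfrac14(2\pi)^{-d}|\chi(t)|^2\,dt .
$$

By (A1) and Plancherel's theorem, $\int\|t\|^4d\nu<\infty$. Also $f$ is bounded: if $\phi$ is the standard normal density, then $\phi*f\le\phi(0)$, and $|f-\phi*f|\le C$ by Taylor's theorem.

Let the kernel $K$ be a spherically symmetric density with $R(K)=\int K^2<\infty$ and finite covariance matrix $\mu_2\mathbf I$. The asymptotic mean integrated squared error (AMISE) of the estimator $n^{-1}\sum_iK_{\mathbf H}(x-X_i)$ is

$$
M(\mathbf H)=R(K)v(\mathbf H)+\mu_2^2Q(\mathbf H),\qquad
Q(\mathbf H)=\tfrac14\sum_{a,b,k,l}H_{ab}H_{kl}\psi_{abkl}=\int(t^T\mathbf Ht)^2d\nu(t), \tag{1}
$$

where $\psi_{abkl}=\int(\partial_a\partial_bf)(\partial_k\partial_lf)$. Write $\mathbf H_0$ for its minimizer $\mathbf H_{\rm AMISE}$. A selector $\hat{\mathbf H}$ has *relative rate* $n^{-\alpha}$ if

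$$
\|\hat{\mathbf H}-\mathbf H_0\|=O_p(n^{-\alpha})\|\mathbf H_0\|.
$$

This is equivalent to the elementwise definition in [6, Eq. (6)]. Plug-in and BCV selectors both minimize (1) after replacing the $\psi_{abkl}$ by estimates.

**Lemma 1.** *Assume (A1). Then:*

(i) $c\{v(\mathbf H)+\|\mathbf H\|^2\}\le M(\mathbf H)\le C\{v(\mathbf H)+\|\mathbf H\|^2\}$.

(ii) *$M$ is convex and has a unique minimizer $\mathbf H_0$. Neither $h^{-2}\mathbf H_0$ nor $h^{-4}M(\mathbf H_0)$ depends on $n$, and*

$$
c\|\mathbf H-\mathbf H_0\|^2\le M(\mathbf H)-M(\mathbf H_0). \tag{2}
$$

(iii) *If $\hat M$ is continuously differentiable and $\hat M(\hat{\mathbf H})\le\hat M(\mathbf H_0)$, then*

$$
\|\hat{\mathbf H}-\mathbf H_0\|\le C\sup\|\nabla(\hat M-M)\|,
$$

*the supremum being over the segment from $\mathbf H_0$ to $\hat{\mathbf H}$.*

**Proof.** Since $\chi\ne0$ near the origin, $Q$ is a positive-definite quadratic form on the symmetric matrices. This gives (i). Hence $M\to\infty$ at infinity and at singular matrices, so a minimizer $\mathbf H_0$ exists.

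The function $v(\mathbf H)=n^{-1}\int e^{-\pi t^T\mathbf Ht}dt$ is convex, and so is $M$. The function $M(\mathbf H)-\mu_2^2Q(\mathbf H-\mathbf H_0)$ is $R(K)v(\mathbf H)$ plus an affine function. It is thus convex and stationary at $\mathbf H_0$, so it is smallest there. This gives (2) and uniqueness. The identity $M(h^2\mathbf A)=h^4\{R(K)|\mathbf A|^{-1/2}+\mu_2^2Q(\mathbf A)\}$ completes (ii).

For (iii), note that (2) gives

$$
c\|\hat{\mathbf H}-\mathbf H_0\|^2\le(M-\hat M)(\hat{\mathbf H})-(M-\hat M)(\mathbf H_0),
$$

and apply the mean value theorem. □

## 3. Relative rates for plug-in selectors

The plug-in criterion PI is (1) with estimates $\check\psi_{abkl}$ that do not depend on $\mathbf H$.

**Theorem 1.** *Assume (A1), and that $\check\psi_{abkl}-\psi_{abkl}=O_p(n^{-\alpha})$ for all indices, where $\alpha>0$. Then PI has a minimizer $\check{\mathbf H}$ with probability tending to one, and $\check{\mathbf H}$ has relative rate $n^{-\alpha}$.*

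**Remark 1.** The plug-in rates in [6, Theorem 1] rest on the orders $\alpha=4/(d+12)$ and $\alpha=2/(d+6)$ for the functional estimates of [14] and [5], respectively. Theorem 1 returns those rates whenever these orders hold. We do not rederive the orders.

**Proof of Theorem 1.** The difference $\mathrm{PI}-M$ is a quadratic form with coefficients $O_p(n^{-\alpha})$. By Lemma 1(i), with probability tending to one $M/2\le\mathrm{PI}\le3M/2$ everywhere. Then $\check{\mathbf H}$ exists and $M(\check{\mathbf H})\le3M(\mathbf H_0)$, so $\|\check{\mathbf H}\|\le Ch^2$. The supremum in Lemma 1(iii) is therefore $O_p(n^{-\alpha}h^2)$. □

## 4. Relative rates for BCV selectors

From now on $K=\phi$, so that $\mu_2=1$. For an even function $g$ let

$$
U(g)=\frac{2}{n(n-1)}\sum_{i<j}g(X_i-X_j).
$$

The BCV criterion [6, Eqs. (3) and (5)] estimates $\psi_{abkl}$ by $U(\partial_a\partial_b\partial_k\partial_l\phi_{\mathbf H})$. Let $L=\frac14\Delta^2\phi$, where $\Delta$ is the Laplacian. Both $L_{\mathbf H}$ and $\frac14\sum H_{ab}H_{kl}\partial_a\partial_b\partial_k\partial_l\phi_{\mathbf H}$ have Fourier transform $\frac14s^2e^{-s/2}$, where $s=t^T\mathbf Ht$. Hence

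$$
\mathrm{BCV}(\mathbf H)=R(K)v(\mathbf H)+U(L_{\mathbf H}).
$$

A *BCV selector* $\tilde{\mathbf H}$ is a measurable minimizer of BCV over any set of bandwidth matrices containing $\mathbf H_0$. We impose the second assumption of [6] on it:

**(A2)** $\|\tilde{\mathbf H}\|\to0$ and $v(\tilde{\mathbf H})\to0$ in probability.

For example, for large $n$ one may minimize over the compact set

$$
\{\mathbf H:\|\mathbf H\|\le\delta_n,\ v(\mathbf H)\le\delta_n\},\qquad\text{where }\delta_n\to0\text{ and }\delta_n/h^2\to\infty. \tag{3}
$$

We measure the smoothness of $f$ by

$$
\omega(u)=\int\|t\|^4\min(1,u\|t\|^2)\,d\nu(t).
$$

This function is increasing, and $\omega(\lambda u)\le\lambda\omega(u)$ for $\lambda\ge1$. By dominated convergence, $\omega(u)\to0$ as $u\to0$. Our smoothness condition is:

**(S)** $\omega(u)=O(u^{\min(d,4)/4})$ as $u\to0$.

**Theorem 2.** *Assume (A1) and that $K$ is Gaussian. Every BCV selector satisfying (A2) obeys*

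$$
\|\tilde{\mathbf H}-\mathbf H_0\|=O_p\{h^{d/2}+\omega(h^2)\}\,\|\mathbf H_0\|. \tag{4}
$$

*In particular, under (S) its relative rate of convergence is $n^{-\min(d,4)/(2d+8)}$.*

**Remark 1.** If the third derivatives of $f$ are square integrable, then $\omega(u)\le u\int\|t\|^6d\nu=O(u)$, so (S) holds in every dimension. Square integrable fourth derivatives suffice a fortiori. Theorem 3 below shows that (S) cannot be weakened.

**Remark 2.** The proof applies unchanged to diagonal matrices, or to multiples of $\mathbf I$, with $\mathbf H_0$ the minimizer of $M$ in that class.

Write $\mathrm{BCV}-M=Z-B$, where $B=M-\mathbb E\,\mathrm{BCV}$ and $Z=\mathrm{BCV}-\mathbb E\,\mathrm{BCV}$. We bound these two terms in turn.

**Lemma 2.** *Under (A1), $0\le B(\mathbf H)\le\|\mathbf H\|^2\omega(\|\mathbf H\|)$ and $\|\nabla B(\mathbf H)\|\le3\|\mathbf H\|\,\omega(\|\mathbf H\|)$.*

**Proof.** Since $X_1-X_2$ has characteristic function $|\chi|^2$, Fourier inversion gives $\mathbb EU(L_{\mathbf H})=\int s^2e^{-s/2}d\nu$, with $s=t^T\mathbf Ht$. Thus

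$$
B(\mathbf H)=\int w(s)\,d\nu,\qquad\nabla B(\mathbf H)=\int w'(s)\,tt^Td\nu,\qquad w(s)=s^2(1-e^{-s/2}). \tag{5}
$$

Now use $0\le w(s)\le s^2\min(1,s)$, $\ 0\le w'(s)\le3s\min(1,s)$ and $s\le\|\mathbf H\|\|t\|^2$. □

For $Z$ we use three textbook inequalities. Let $\mathcal A$ be the ball of symmetric matrices with $\|\mathbf A-\mathbf I\|\le\frac12$. Fix $p\ge d^*+1$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and allow $C$ to depend on $p$.

- *Burkholder* [8, Theorem 2.10, with Minkowski's inequality]. Martingale differences $D_1,\dots,D_n$ satisfy $\|\sum D_j\|_p\le Cn^{1/2}\max_j\|D_j\|_p$.
- *Rosenthal* [8, Theorem 2.12]. Independent centred variables with $|Y_i|\le b$ satisfy $\|\sum Y_i\|_p\le C\{(\sum\mathbb EY_i^2)^{1/2}+b\}$.
- *Morrey* [7, Section 5.6.2]. A smooth function $u$ on $\mathcal A$ satisfies $\sup_{\mathcal A}|u|^p\le C\int_{\mathcal A}(|u|^p+\|\nabla u\|^p)$.

For a bandwidth matrix $\mathbf G$, let $\mathcal N(\mathbf G)$ be the convex neighbourhood $\mathbf G^{1/2}\mathcal A\,\mathbf G^{1/2}$, and put

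$$
Z^{\mathbf G}(\mathbf A)=Z(\mathbf G^{1/2}\mathbf A\mathbf G^{1/2}),\qquad
\xi(\mathbf G)=M(\mathbf G)^{-1}\sup_{\mathcal A}\big(|Z^{\mathbf G}|+\|\nabla Z^{\mathbf G}\|\big).
$$

**Lemma 3.** *Under (A1), $\|\xi(\mathbf G)\|_p\le Ch^{d/2}$ whenever $v(\mathbf G)\le1$.*

**Proof.** Comparing Fourier transforms gives $L_{\mathbf G^{1/2}\mathbf A\mathbf G^{1/2}}=(L_{\mathbf A})_{\mathbf G}$. So each partial derivative of $Z^{\mathbf G}$ of order at most two, at a point $\mathbf A\in\mathcal A$, equals $U(g_{\mathbf G})-\mathbb EU(g_{\mathbf G})$, where $g$ is the corresponding derivative of $L_{\mathbf A}$ with respect to $\mathbf A$.

Each such $g$ is an even polynomial, with coefficients bounded on $\mathcal A$, times $e^{-x^T\mathbf A^{-1}x/2}$. Hence $|g(x)|\le Ce^{-\|x\|^2/4}$. Differentiating $\int L_{\mathbf A}=0$ gives $\int g=0$. Writing $v=v(\mathbf G)$ and $m=g_{\mathbf G}*f$, we obtain

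$$
\sup|g_{\mathbf G}|\le Cnv,\qquad\int g_{\mathbf G}^2\le Cnv,\qquad\sup|m|\le C\|\mathbf G\|.
$$

The last bound follows from Taylor's theorem in $m(x)=\int g(z)f(x-\mathbf G^{1/2}z)\,dz$. The constant and linear terms integrate to zero, and $D^2f$ is bounded.

Reveal $X_1,\dots,X_n$ one at a time. The martingale differences of $\sum_{i<j}g_{\mathbf G}(X_i-X_j)$ are

$$
D_j=\sum_{i<j}\{g_{\mathbf G}(X_i-X_j)-m(X_i)\}+(n-j)\{m(X_j)-\mathbb Em(X_j)\}.
$$

Thus $D_j$ differs from $\sum_{i<j}\{g_{\mathbf G}(X_i-X_j)-m(X_j)\}$ by at most $2n\sup|m|$. Given $X_j$, the terms of this last sum are independent, centred and bounded by $Cnv$. Their variances are at most $\sup f\int g_{\mathbf G}^2\le Cnv$. Rosenthal's inequality, $v\le1$ and Lemma 1(i) give

$$
\|D_j\|_p\le Cn(v^{1/2}+v+\|\mathbf G\|)\le CnM(\mathbf G)^{1/2}.
$$

Since $nM(\mathbf G)\ge cnh^4=ch^{-d}$, Burkholder's inequality yields

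$$
\|U(g_{\mathbf G})-\mathbb EU(g_{\mathbf G})\|_p\le C\{M(\mathbf G)/n\}^{1/2}\le Ch^{d/2}M(\mathbf G),
$$

uniformly in $\mathbf A\in\mathcal A$. Apply Morrey's inequality to $Z^{\mathbf G}$ and to its first partial derivatives, and take expectations. □

**Proof of Theorem 2.** *Consistency.* Let $\mathcal H=\{\mathbf H:\|\mathbf H\|\le1,\ v(\mathbf H)\le1\}$. Every eigenvalue of $\mathbf H\in\mathcal H$ is at least $|\mathbf H|\ge n^{-2}$. Divide the symmetric matrices entrywise into cubes of side $n^{-3}$, and pick one $\mathbf G\in\mathcal H$ from each of the $O(n^{3d^*})$ cubes that meet $\mathcal H$.

If $\mathbf H$ lies in the cube of $\mathbf G$, then $\|\mathbf G^{-1/2}\mathbf H\mathbf G^{-1/2}-\mathbf I\|\le d/n$. For $n\ge2d$ it follows that $\mathbf H\in\mathcal N(\mathbf G)$, and then $M(\mathbf G)\le CM(\mathbf H)$ by Lemma 1(i). Lemma 3 now gives

$$
\mathbb E\sup_{\mathcal H}|Z/M|^p\le C\sum_{\mathbf G}\mathbb E\,\xi(\mathbf G)^p\le Cn^{3d^*}h^{pd/2}\to0 \tag{6}
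$$

for $p$ large enough. By (6), Lemma 2 and (A2), $\mathrm{BCV}=\{1+o_p(1)\}M$ at both $\tilde{\mathbf H}$ and $\mathbf H_0$. As $\mathrm{BCV}(\tilde{\mathbf H})\le\mathrm{BCV}(\mathbf H_0)$, we get $M(\tilde{\mathbf H})-M(\mathbf H_0)=o_p(h^4)$. By (2), $\|\tilde{\mathbf H}-\mathbf H_0\|=o_p(h^2)$. So $\tilde{\mathbf H}\in\mathcal N(\mathbf H_0)$ with probability tending to one.

*Rate.* Lemma 2, and Lemma 3 with $\mathbf G=\mathbf H_0$, give

$$
\sup_{\mathcal N(\mathbf H_0)}\|\nabla B\|\le Ch^2\omega(h^2),\qquad
\sup_{\mathcal N(\mathbf H_0)}\|\nabla Z\|\le Ch^{-2}M(\mathbf H_0)\,\xi(\mathbf H_0)=O_p(h^{2+d/2}). \tag{7}
$$

Lemma 1(iii) turns (7) into (4). Under (S), the factor in (4) is $O_p(h^{\min(d,4)/2})=O_p(n^{-\min(d,4)/(2d+8)})$. □

This completes the proof of the main result. It remains to justify the two qualifications made in Section 1.

The minimization must be restricted. Indeed, $\mathrm{BCV}(\lambda\mathbf I)\to0$ as $\lambda\to\infty$. By (6) and Lemma 2, BCV is positive throughout $\mathcal N(\mathbf H_0)$ with probability tending to one. On that event no unrestricted minimizer lies in $\mathcal N(\mathbf H_0)$.

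The next result deals with (S). It applies to the minimizer over (3), because that set contains $\mathcal N(\mathbf H_0)$ in its interior for large $n$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\nabla\mathrm{BCV}(\tilde{\mathbf H})=0$ with probability tending to one. Then $\tilde{\mathbf H}$ has relative rate $n^{-\min(d,4)/(2d+8)}$ only if (S) holds. In every dimension some density satisfies (A1) but not (S).*

**Proof.** With probability tending to one, $\tilde{\mathbf H}\in\mathcal N(\mathbf H_0)$ and $\nabla B=\nabla M+\nabla Z$ at $\tilde{\mathbf H}$. On $\mathcal N(\mathbf H_0)$ we have $s\ge ch^2\|t\|^2$. Since $w'(s)\ge\frac12s\min(1,s)$, (5) gives

$$
\operatorname{tr}\{\tilde{\mathbf H}\,\nabla B(\tilde{\mathbf H})\}=\int sw'(s)\,d\nu\ge ch^4\omega(h^2).
$$

By scaling, the Hessian of $M$ is bounded on $\mathcal N(\mathbf H_0)$ uniformly in $n$, so $\|\nabla M(\tilde{\mathbf H})\|\le C\|\tilde{\mathbf H}-\mathbf H_0\|$. With (7) we obtain

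$$
\omega(h^2)\le Ch^{-2}\|\tilde{\mathbf H}-\mathbf H_0\|+O_p(h^{d/2}).
$$

The left side is not random, so the stated rate forces $\omega(h^2)=O(h^{\min(d,4)/2})$. This implies (S), because $\omega$ is increasing and consecutive values of $h$ have bounded ratio.

For the last claim take

$$
f(x)\propto\phi(x)\Big\{1+\sum_{j\ge1}j^{-2}4^{-j}\cos(2^jx_1)\Big\}.
$$

The expression in braces is positive and has two bounded continuous derivatives, so (A1) holds. The function $\chi$ is a positive combination of translates of $e^{-\|t\|^2/2}$, and $\chi\ge cj^{-2}4^{-j}$ on the unit ball centred at $(2^j,0,\dots,0)$. Hence $\omega(4^{-j})\ge cj^{-4}$, and (S) fails. □

## 5. Discussion

The proof in [6] inverts the Hessian of the AMISE, differentiates the fourth derivatives of $\phi_{\mathbf H}$ with respect to $\mathbf H$, and evaluates the covariances of the resulting terms one by one. Here Lemma 1 removes the first of these steps and Lemma 3 the other two. The two terms in (4) also explain the change of rate at $d=4$. For smooth densities the bias contributes $O(h^2)$, while the fluctuation contributes $O_p(h^{d/2})$.

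The argument also supplies two steps that [6] infers from pointwise convergence: consistency of the selector, and control of the gradient at a random matrix. If one takes for granted that $\tilde{\mathbf H}$ is a stationary point of BCV in $\mathcal N(\mathbf H_0)$, the consistency step can be deleted. By (2) and convexity,

$$
c\|\tilde{\mathbf H}-\mathbf H_0\|\le\|\nabla M(\tilde{\mathbf H})\|=\|\nabla(B-Z)(\tilde{\mathbf H})\|,
$$

and (7) gives (4) at once. The rate therefore holds for consistent local minimizers as well.

Like the original theorem, Theorem 2 concerns a fixed density and the Gaussian kernel, and it gives an order rather than a limit distribution.

## References

[1] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[2] J.E. Chacón, T. Duong, Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting, Electron. J. Statist. 7 (2013) 499–532.

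[3] J.E. Chacón, T. Duong, Multivariate Kernel Smoothing and Its Applications, Chapman & Hall/CRC, Boca Raton, 2018.

[4] S.-T. Chiu, Bandwidth selection for kernel density estimation, Ann. Statist. 19 (1991) 1883–1905.

[5] T. Duong, M.L. Hazelton, Plug-in bandwidth matrices for bivariate kernel density estimation, J. Nonparametric Statist. 15 (2003) 17–30.

[6] T. Duong, M.L. Hazelton, Convergence rates for unconstrained bandwidth matrix selectors in multivariate kernel density estimation, J. Multivariate Anal. 93 (2005) 417–433.

[7] L.C. Evans, Partial Differential Equations, second ed., American Mathematical Society, Providence, 2010.

[8] P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

[9] A. Kabgani, E. Lotfian, Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation, arXiv:2605.20550, 2026.

[10] J.S. Marron, W. Härdle, Random approximations to some measures of accuracy in nonparametric curve estimation, J. Multivariate Anal. 20 (1986) 91–113.

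[11] S.R. Sain, K.A. Baggerly, D.W. Scott, Cross-validation of multivariate densities, J. Amer. Statist. Assoc. 89 (1994) 807–817.

[12] D.W. Scott, G.R. Terrell, Biased and unbiased cross-validation in density estimation, J. Amer. Statist. Assoc. 82 (1987) 1131–1146.

[13] C.J. Stone, An asymptotically optimal window selection rule for kernel density estimates, Ann. Statist. 12 (1984) 1285–1297.

[14] M.P. Wand, M.C. Jones, Multivariate plug-in bandwidth selection, Comput. Statist. 9 (1994) 97–116.
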